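# THE WORST-CASE RATE OF NEWTON'S METHOD FOR SHAPE-PRESERVING SPLINE INTERPOLATION ON UNIFORM GRIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2002, Dontchev, Qi, Qi, and Yin proved quadratic convergence of the Irvine–Marin–Smith method for shape-preserving interpolation, and of a damped version, for each fixed data set with nonzero second differences. We determine how much of this rate holds uniformly in the data. Take $N+2\ge6$ equally spaced nodes, second differences of modulus between $\delta$ and $1/\delta$ for a fixed small $\delta$, and starting points within a fixed small distance of the solution. The worst error of either method after $k$ steps is then $\exp(-\Theta(\min\{k,n\}2^{k/n}))$, where $n=\lceil N/3\rceil$ and the constants do not depend on $N$. Thus the worst-case convergence is linear for $n$ steps, and its order is exactly $2^{1/n}$. We also give integer data on which, starting from the natural spline, no choice of step lengths and regularization parameters does better than linear convergence during the first $(N-3)/4$ steps.

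**Key words.** shape-preserving interpolation, semismooth Newton method, uniform convergence, lower bounds, conditioning

**AMS subject classifications.** 41A29, 65D15, 49J52, 90C25, 65Y20

**1. Introduction.** Let values $y_0,\dots,y_{N+1}$ be given at the nodes $0,1,\dots,N+1$, and suppose that the scaled second differences
$$d_i=6(y_{i-1}-2y_i+y_{i+1}),\qquad i=1,\dots,N,$$
are nonzero. We call the intervals $J=[i,i+1]$ *cells*; the first and the last are the *end cells*. A cell is *convex* ($\chi_J=1$) if $d_i>0$ at each of its endpoints $i\in\{1,\dots,N\}$, *concave* ($\chi_J=-1$) if $d_i<0$ at each of them, and *free* ($\chi_J=0$) otherwise. The shape-preserving interpolant minimizes $\|f''\|_{L^2}$ among the functions $f\in W^{2,2}[0,N+1]$ with $f(i)=y_i$ for all $i$ and $\chi_Jf''\ge0$ on every cell.

Let $B=(B_1,\dots,B_N)^T$ be the vector of hat functions, with $B_i(i)=1$. We identify $\lambda\in\mathbf R^N$ with the function $\lambda(t)=\lambda^TB(t)$. Its *active set* $P(\lambda)$ consists of the free cells and of the points of the other cells at which $\chi_J\lambda(t)>0$. Put
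$$M(\lambda)=6\int_{P(\lambda)}BB^T\,dt,\qquad F(\lambda)=M(\lambda)\lambda,\qquad L(\lambda)=\tfrac12\lambda^TF(\lambda)-d^T\lambda .$$
The function $L$ is convex, has gradient $F-d$, and has a unique minimizer $\lambda^*$ [5]. The second derivative of the interpolant equals $\lambda^*(t)$ on $P(\lambda^*)$ and vanishes elsewhere [11].

We study iterations of the form
$$(M(\lambda^k)+\varepsilon_kI)s^k=-g^k,\qquad g^k=F(\lambda^k)-d,\qquad \lambda^{k+1}=\lambda^k+\alpha_ks^k. \tag{1}$$
The *pure method*, due to Irvine, Marin, and Smith [9], has $\varepsilon_k=0$ and $\alpha_k=1$. Its customary starting point is $\operatorname{sign}(d)$, from which the first step produces the natural spline. The *damped method* [5, Algorithm 3.2] has $\varepsilon_k=\|g^k\|$, in the Euclidean norm. Its step length is the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with
$$L(\lambda^k+\alpha s^k)-L(\lambda^k)\le\sigma\alpha\,(g^k)^Ts^k,$$
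where $\rho\in(0,1)$ and $\sigma\in(0,1/2)$ are fixed. Neither method changes when $M$, $F$, and $d$ are multiplied by a common positive factor, so our normalization covers every uniform grid.

After the work of Andersson and Elfving [1] on the smooth case and of Dontchev, Qi, and Qi [3, 4] on convex data, the following result was derived from the semismooth Newton theory of [15].

**THEOREM 1.1** (see [5, Theorems 2.4 and 3.3]). *Let all $d_i$ be nonzero. The pure method converges quadratically to $\lambda^*$ from every sufficiently close starting point, and the damped method does so from every starting point.*

The neighborhood and the constants in this theorem depend on the data in an unspecified way. At the end of [5], the authors observe that the distance of the $d_i$ from zero affects the performance, and they raise the question of conditioning. It is natural to ask whether Theorem 1.1 becomes uniform once this distance is fixed. For either method define
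$$E(k)=\sup\bigl\{\|\lambda^k-\lambda^*\| \;:\; \delta\le|d_i|\le1/\delta\text{ for all }i,\ \ \|\lambda^0-\lambda^*\|\le r\bigr\},$$
and let
$$n=\lceil N/3\rceil,\qquad \phi_n(k)=\min\{k,n\}\,2^{k/n}.$$
Our main result, Theorem 4.3, states that for $N\ge4$ and sufficiently small fixed $\delta$ and $r$,
$$\exp(-C\phi_n(k))\le E(k)\le\exp(-c\,\phi_n(k)),\qquad k\ge1, \tag{2}$$
where $r$, $c$, and $C$ are independent of $N$ and $k$. The uniform order is therefore $\sqrt2$ already for six nodes, and it tends to one as $N$ grows. This happens although the Newton matrices have condition numbers bounded independently of $N$.

As for related work, Newton's method for smooth, strongly regular generalized equations converges quadratically uniformly in a parameter; see Dontchev and Rockafellar [6]. Uniform versions of semismoothness are studied in [16]. For semismooth methods in function spaces, a mesh-independent linear rate is obtained in [8] under a strict complementarity condition, and the growth of iteration counts under mesh refinement is examined in [13]. We know of no earlier rate estimate for the methods of [5, 9] that is uniform in the data.

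Section 2 gives an explicit example of linear convergence. Sections 3 and 4 prove the upper and the lower bound in (2). Section 5 shows that small $d_i$ are a separate obstruction: they can force the damped method to take at least a constant times $\delta^{-2}$ steps.

**2. Linear convergence on integer data.** We write $x_\pm=\max\{\pm x,0\}$ and order symmetric matrices by semidefiniteness. Note that $0\le M(\lambda)\le6I$ and
$$F(\mu)-F(\lambda)=\Bigl(\int_0^1M(\lambda+u(\mu-\lambda))\,du\Bigr)(\mu-\lambda). \tag{3}$$
Suppose that $\lambda$ has the values $A>0>b$ at the ends of a convex cell. The active part has length $x=A/(A-b)$, and the contributions of the cell to $F$ at these two nodes are, respectively,
$$A(3x-x^2)\qquad\text{and}\qquad Ax^2. \tag{4}$$

Consider next a positive definite matrix $K=6\int\pi BB^T dt$ with a weight $0\le\pi\le1$. Let $H$ be the $2\times2$ contribution of the cell $[i,i+1]$, $1\le i<N$. It has nonnegative entries and satisfies $0\le H\le3I$. If $\pi=1$ on the cell, then $H=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)\ge I$. If $\pi=1$ on its left or right half, then $H_{12}\ge1/2$. Integrating the positive parts of $6t(1-2t)$ and $6t(3-4t)$ over $[0,1]$ gives
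$$H_{12}-H_{22}\le\tfrac14,\qquad 3H_{12}-H_{22}\le\tfrac{27}{16}. \tag{5}$$
Let $T_i\in[0,2]$ be the minimum of $6\int_i^{N+1}\pi v^2dt$ subject to $v_i=1$. If $(Kv)_l=0$ for all $l>i$, then $v$ minimizes this integral for its value of $v_i$. Hence
$$v_{i+1}=-\gamma_iv_i,\qquad \gamma_i=\frac{H_{12}}{H_{22}+T_{i+1}}\ge\frac{H_{12}}4,\qquad T_i=H_{11}-\gamma_iH_{12}. \tag{6}$$
The mirror images of (5) and (6) also hold.

Now let $N=4m+3$ and
$$d=(96,499,500,\ 100,100,500,500,\ \dots,\ 100,100,500,500)^T. \tag{7}$$
The natural spline corresponds to the vector
$$\nu=(-1,100,100,\ 0,0,100,100,\ \dots,\ 0,0,100,100)^T,$$
since $\nu_{i-1}+4\nu_i+\nu_{i+1}=d_i$ with $\nu_0=\nu_{N+1}=0$.

**LEMMA 2.1.** *For the data (7), the vector $\Delta=\lambda^*-\nu$ satisfies $(-1)^i\Delta_i\ge8^{-i}$ for $2\le i\le N$.*

*Proof.* By (4), the residual $g=F(\nu)-d=6\int\nu_-B\,dt$ satisfies $g_1\ge2$, $g_2=101^{-2}$, $g_i=0$ for $i\ge3$, and $\|g\|<2.1$.

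Call a cell ordinary unless it is $[0,1]$ or one of the cells $[4j,4j+1]$. If $\|\lambda-\nu\|\le4$, the inactive part of an ordinary cell lies within $1/20$ of one endpoint. The cell then contributes at least $0.7(v_i^2+v_{i+1}^2)$ to $v^TM(\lambda)v$. Every node $1,\dots,N$ belongs to an ordinary cell, so $M(\lambda)\ge0.7I$. By (3), $\nabla L(\lambda)^T(\lambda-\nu)>0$ when $\|\lambda-\nu\|=4$, and therefore $\|\Delta\|<4$.

Thus $K\Delta=-g$, where $K$ is the mean of $M$ over the segment from $\nu$ to $\lambda^*$. On ordinary cells $H_{12}\ge1/2$. Eliminating $\Delta_3,\dots,\Delta_N$ leaves a $2\times2$ system with determinant in $(0,16]$, and so
$$\Delta_2\ge(K_{12}g_1-K_{11}g_2)/16\ge8^{-2}.$$
For $i\ge2$, formula (6) applies to $\Delta$, and $\gamma_i\ge1/8$ on ordinary cells.

On a cell $[4j,4j+1]$ we have $\nu=0$, so the weight is the indicator of $\{\Delta>0\}$. Since $T_{4j+1}\ge0.7$, (5) gives $\gamma_{4j}\le1$. If $\Delta_{4j}>0$, the weight is therefore one on the left half of the cell, and again $\gamma_{4j}\ge1/8$. The claim follows by induction on $i$. $\square$

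**THEOREM 2.2.** *For the data (7), let $\lambda^0=\nu$ and let (1) hold with arbitrary $\varepsilon_k\ge0$ and $\alpha_k\in\mathbf R$. Then*
$$\|\lambda^k-\lambda^*\|\ge8^{-4k-2}\qquad\text{for }0\le k\le (N-3)/4.$$

*Proof.* By Lemma 2.1 it suffices to show that $\lambda^k_i=\nu_i$ for $i>4k$. Suppose that this holds for some $k<m$. The cell $[4k+4,4k+5]$ is then inactive, so the linear system in (1) splits there. Its block with indices $i>4k+4$ has zero right-hand side, and its matrix is a principal submatrix of the positive definite matrix $M(\nu)+\varepsilon_kI$. Hence $s_i^k=0$ for $i>4k+4$. $\square$

The device of a chain along which a method advances one link per step comes from oracle complexity [12, 2]. This example relies on iterates that vanish on whole cells. The construction in section 4 does not.

**3. A uniform upper bound.** In this section $N\ge3$ and $\delta\le|d_i|\le1/\delta$ for all $i$. The positive constants $c,C$ depend only on $\delta,\rho,\sigma$, and $\asymp$ means equality up to such constants. We put $|v|_J=\max_J|v(t)|$.

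For a single step from $\lambda$ we write $e=\lambda-\lambda^*$, $\hat\lambda=\lambda+s$, and $\hat e=\hat\lambda-\lambda^*$. The linearization error is
$$R(\lambda,\mu):=F(\mu)-M(\lambda)\mu=\sum_JR_J(\lambda,\mu),\qquad R_J(\lambda,\mu)=6\chi_J\int_{J\cap(P(\lambda)\triangle P(\mu))}|\mu|\,B\,dt. \tag{8}$$
On the symmetric difference in (8) we have $|\mu(t)|\le|\lambda(t)-\mu(t)|$. From (1),
$$M(\lambda)\hat e=R(\lambda,\lambda^*)-\varepsilon s,\qquad F(\hat\lambda)-d=R(\lambda,\hat\lambda)-\varepsilon s. \tag{9}$$
Let $\psi(\eta,a)=\min\{\eta,a^2/\eta\}$, with $\psi(0,a)=0$. Note that $\psi(\eta,a)\le a$.

**LEMMA 3.1.** *We have $\|R_J(\lambda,\mu)\|_1\le12\,\psi(|\mu|_J,|\lambda-\mu|_J)$. For an end cell, $R_J(\lambda,\mu)=0$ if $|\lambda-\mu|_J<|\mu|_J$.*

*Proof.* Put $\eta=|\mu|_J$ and $a=|\lambda-\mu|_J$. Then $\|R_J\|_1\le6\int_{J\cap\{|\mu|\le a\}}|\mu|\,dt\le6\min\{\eta,a\}$, which suffices if $a\ge\eta/2$. If $a<\eta/2$ and the domain of integration is nonempty, the slope of $\mu$ has modulus at least $\eta/2$, so the integral is at most $2a^2/\eta$. On an end cell, the sign of the function is that of a single coefficient. $\square$

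**LEMMA 3.2.** *If $\|e\|\le\delta/12$, then $M(\lambda)\ge cI$. Consequently, $\|g\|\asymp\|s\|\asymp\|e\|$ for both methods, and $L(\lambda)-L(\lambda^*)\asymp\|e\|^2$.*

*Proof.* We first show that $A=\sup_{P(\lambda^*)}|\lambda^*(t)|$ is at most $2\delta^{-3}$. Changing all signs if necessary, we may assume that $A=\lambda_i^*$ at an endpoint $i$ of a convex or free cell. Suppose that $A>2/\delta$.

A cell adjacent to $i$ contributes to $F_i(\lambda^*)$ at least $A$ if it is free, at least $0$ if it is convex, and at least $-A/4$ if it is concave. Since $d_i\le1/\delta$, neither adjacent cell is free, so both are convex. Moreover $b=\lambda^*_{i+1}<0$, because otherwise $d_i\ge2A$. By (4), $x\le1/(2A\delta)<1/4$, whence $b<-A$. The cell $[i+1,i+2]$ is therefore not free. It is convex and contributes at most $Ax^2$ to $F_{i+1}$. Thus $\delta\le2Ax^2\le1/(2A\delta^2)$, which proves the bound on $A$.

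Since $\delta\le6\int_{P(\lambda^*)}|\lambda^*|B_i\,dt$, the set
$$U_i=\{t\in P(\lambda^*)\cap[i-1,i+1]:|\lambda^*(t)|>\delta/12\}$$
has measure at least $\delta/(12A)$. It is contained in $P(\lambda)$. A linear function $v$ on a cell $J$ satisfies $\int_Uv^2dt\ge c|U|^3|v|_J^2$ for $U\subset J$. Hence $\int_{U_i}v^2dt\ge cv_i^2$ for $v\in\mathbf R^N$, and summation over $i$ gives $M(\lambda)\ge cI$. The other assertions follow from (1) and (3). $\square$

**LEMMA 3.3.** *There is $\kappa\in(0,1)$, depending only on $\delta$ and $\sigma$, such that the damped method takes $\alpha=1$ whenever $\|e\|\le\kappa$ and $\|\hat e\|\le\kappa\|e\|$.*

*Proof.* Write $R=R(\lambda,\hat\lambda)$. By (8) and the inequality $s^TM(\lambda)s\le-g^Ts$,
$$L(\hat\lambda)-L(\lambda)=g^Ts+\tfrac12s^TM(\lambda)s+\tfrac12\hat\lambda^TR\le\tfrac12g^Ts+\tfrac12\sum_J|s|_J\|R_J\|_1 .$$
A nonzero $i$th component of any $R_J$ has the sign of $d_i$, so the last sum is at most $C\|s\|\|R\|$. By (9), $\|R\|\le6\|\hat e\|+\varepsilon\|s\|\le C\kappa\|s\|$. Since $-g^Ts\ge c\|s\|^2$ and $\sigma<1/2$, the unit step is accepted when $\kappa$ is small. $\square$

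Fix $\tau>0$ such that $\tau/\delta$ is a sufficiently small absolute constant. Call a convex or concave cell $J$ *small* if $|\lambda^*|_J\le\tau$. Let $Z\subset\{1,\dots,N\}$ be the set of endpoints of small cells.

Take $i\in Z$, say with $d_i>0$, and a small cell at $i$. Let $J'$ be the other cell at $i$, with second endpoint $i'$. Then $\delta\le d_i\le5\tau+(\lambda^*_{i'})_+$, so $\lambda^*_{i'}\ge\delta/2$. This has two consequences.

* We have $i'\in\{1,\dots,N\}\setminus Z$. Thus the small cells are disjoint and the cells $J'$ are distinct. The small cells other than end cells have left endpoints in $\{2,\dots,N-2\}$ that are at least three apart, so **there are at most $n-1$ of them**.
* If $\|e\|\le\tau$, the inactive part of $J'$ has length at most $4\tau/\delta$.

**LEMMA 3.4.** *There are $r_0>0$ and $q\in(0,1)$, depending only on $\delta,\rho,\sigma$, such that for $\|e^0\|\le r_0$ both methods are well defined and*
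$$\|e^{k+l}\|\le Cq^l\|e^k\|\qquad\text{for all }k,l\ge0 .$$

*Proof.* For the damped method, $-g^Ts\ge c\|s\|^2$ and the Lipschitz continuity of $\nabla L$ give $\alpha\ge c$. By Lemma 3.2, each step reduces $L-L(\lambda^*)$ by a fixed factor. For small $r_0$, convexity keeps the initial level set inside the ball of that lemma, and the claim follows.

For the pure method we exploit the sign of the residual after a full step, as is customary for active set methods [7]. By (9), $g^{k+1}=R(\lambda^k,\lambda^{k+1})$. Write this as $u^{k+1}+\tilde u^{k+1}$, where $u^{k+1}$ collects the terms of the small cells. Then $u^{k+1}$ is supported in $Z$ and $d_iu_i^{k+1}\ge0$. If $\|e^k\|$ is small enough, then $\|e^{k+1}\|\le\tau/2$, and Lemma 3.1 gives
$$\|u^{k+1}\|\le C\|e^k\|,\qquad\|\tilde u^{k+1}\|\le C\|e^k\|^2 .$$
We shall prove that, for $k\ge1$ and some constant $C_1\ge1$,
$$\|u^{k+1}\|\le0.99\|u^k\|+C_1\|\tilde u^k\|. \tag{10}$$
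The quantity $W_k=\|u^k\|+2C_1\|\tilde u^k\|$ then satisfies
$$W_{k+1}\le0.99W_k+CW_k^2,\qquad \|e^k\|\le CW_k,\qquad W_{k+1}\le C\|e^k\|,$$
and the lemma follows by induction for small $r_0$.

To prove (10), let $M=M(\lambda^k)$ and $P=P(\lambda^k)$. Let $H$ be the block diagonal contribution of the small cells to $M$. The Schur complement of $M$ on $Z$ is $\Sigma+H$, where
$$z^T\Sigma z=\min\{v^T(M-H)v:v_Z=z\}.$$
Taking $v=0$ outside $Z$ gives $\Sigma\le2I$. Each cell $J'$ is almost entirely active, and $6\int_{J'}v^2dt\ge\frac32v_i^2$. Hence $\Sigma\ge(\frac32-O(\tau/\delta))I$. Put
$$w=(M^{-1}u^k)_Z=(\Sigma+H)^{-1}u_Z^k,\qquad z=(\tfrac74I+H)^{-1}u^k_Z .$$
Then $w-z=(\frac74I+H)^{-1}(\frac74I-\Sigma)w$, so
$$\|w-z\|\le\bigl(\tfrac47\cdot\tfrac14\cdot\tfrac23+O(\tau/\delta)\bigr)\|u^k\|=\bigl(\tfrac2{21}+O(\tau/\delta)\bigr)\|u^k\|. \tag{11}$$

Now restrict all vectors, and $H$, to one small cell $J$. By symmetry we may take $J$ convex. Define
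$$Q(v)=6\int_{J\cap P}v_+B\,dt+6\int_{J\setminus P}v_-B\,dt=Hv+6\int_Jv_-B\,dt .$$
By (8), $0\le R_J(\lambda^k,\lambda^{k+1})\le Q(-s^k)$ componentwise. The first expression for $Q$ shows that it has Lipschitz constant $3$.

We have $(\frac74I+H)z=u^k\ge0$ componentwise. On an end cell this gives $z\ge0$. On any other cell, if one component of $z$ is negative, say $z_2$, then $H_{12}z_1\ge(\frac74+H_{22})|z_2|$. By (5), $z_1\ge3|z_2|$, and so $6\int_Jz_-dt=3z_2^2/(z_1+|z_2|)\le z_1/4$. In every case, therefore, $\|Q(z)\|\le\|Hz\|+\|z\|/4$.

Since $H\le3I$,
$$\|u^k\|^2=\|Hz\|^2+\tfrac72z^THz+\tfrac{49}{16}\|z\|^2\ge\tfrac{13}6\|Hz\|^2+\tfrac{49}{16}\|z\|^2 .$$
The Cauchy–Schwarz inequality yields $\|Q(z)\|\le(\frac6{13}+\frac1{49})^{1/2}\|u^k\|\le0.7\|u^k\|$ on $J$.

Combining the disjoint small cells, we obtain
$$\|u^{k+1}\|\le0.7\|u^k\|+3\|w-z\|+3\|M^{-1}\tilde u^k\|.$$
As $0.7+2/7<0.99$, estimate (10) follows from (11). $\square$

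**THEOREM 3.5.** *There are $r_0,c>0$, depending only on $\delta,\rho,\sigma$, such that for both methods $\|e^0\|\le r_0$ implies $\|e^k\|\le\exp(-c\,\phi_n(k))$ for all $k\ge1$.*

*Proof.* Put $a_k=\|e^k\|$. We prove the bound at an index $K$, and we may assume that $a_K>0$. If $\alpha_k<1$, Lemma 3.3 gives $a_k\le\|\hat e^k\|/\kappa$. Thus $a_{k+1}\le C\|\hat e^k\|$ in all cases. By (9) and Lemmas 3.1 and 3.2,
$$a_{k+1}\le C\Bigl(a_k^2+\sum_{J\text{ small}}\|R_J(\lambda^k,\lambda^*)\|\Bigr). \tag{12}$$
Call $k<K$ *exceptional* if an end cell $J$ supplies at least one third of the expression in parentheses. In that case $a_k\ge|\lambda^*|_J>0$ and $a_{k+1}\le C|\lambda^*|_J$. By Lemma 3.4, at most $C$ indices are exceptional.

Let $V_k=\sup_{l\ge0}q^{-l}a_{k+l}$ and $x_k=-\log V_k$. Then $a_k\le V_k\le Ca_k$ and $x_{k+1}\ge x_k+\log(1/q)$. Also $x_0\ge0$ for small $r_0$.

Form a list $X$ consisting of $0$ and the numbers $-\log|\lambda^*|_J$, where $J$ runs over the small cells, other than end cells, with $|\lambda^*|_J>0$. It has at most $n$ entries. For nonexceptional $k$, (12) and Lemma 3.1 give
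$$\exp(x_k-x_{k+1})\le h(x_k),\qquad h(x)=C_2\sum_{\xi\in X}\exp(-|x-\xi|),$$
with a constant $C_2\ge1$.

Between consecutive points of $X$, and beyond the last one, $h$ is a nonnegative combination of $\exp(x)$ and $\exp(-x)$, and hence convex. The set $\{x\ge0:h(x)<1/6\}$ thus consists of at most $n$ intervals $(u,v)$, the last of them unbounded. Its complement in $[0,\infty)$ has at most $n$ components, of total length at most $6\int h\le12C_2n$. So the complement contains at most $Cn$ of the $x_k$.

On $(u,v)$ we have $h(x)\le\frac16(\exp(u-x)+\exp(x-v))$. A nonexceptional step from $x_k\in(u,v)$ therefore satisfies
$$x_{k+1}\ge x_k+1+\min\{x_k-u,\,v-x_k\}.$$
It either leaves the interval or at least doubles $1+x_k-u$. The number of such steps is at most $1+\log_2(1+l)$, where $l$ is the length of $(u,v)\cap[0,x_K]$. By concavity of the logarithm,
$$K\le Cn+n\log_2(1+x_K/n).$$
For $K\ge(C+1)n$ this gives $x_K\ge n2^{K/n-C-1}$. For smaller $K$ we use $x_K\ge K\log(1/q)$. In both cases $x_K\ge c\,\phi_n(K)$. $\square$

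**4. A matching lower bound.** The preceding proof allows each small cell to interrupt the doubling of correct digits once. We now construct data for which all $n-1$ interruptions occur.

Let $N\ge4$ and $m=n-1$. We choose a small absolute constant $\beta$, then a small radius $r\le\beta^3$, and then any sufficiently small $\theta\le\beta^3$. None of the thresholds depends on $N$. Through the end of Lemma 4.2, the constants $c,C$ and those implied by $O(\cdot)$ are absolute and independent of $\beta,r,\theta$.

Put $\eta_j=\beta^2\theta^j$ and define
$$\lambda^*_1=\lambda^*_4=\eta_0,\qquad \lambda^*_{3j-1}=\eta_j,\quad\lambda^*_{3j}=-\eta_j\quad(1\le j\le m),\qquad\lambda_i^*=1\ \text{ for the other }i\le N. \tag{13}$$
Let $d=6\int(\lambda^*)_+B\,dt$. Then $\eta_0-5\eta_1\le d_i\le6$. All cells are therefore convex, $\lambda^*$ is the solution, and section 3 applies with $\delta_0=\beta^2/2$. We require $r\le\kappa$, with $\kappa$ from Lemma 3.3 for this $\delta_0$.

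We call $S_j=[3j-1,3j]$ the $j$th *site* and put $\ell_j(v)=v_{3j-1}+v_{3j}$. Given $\lambda$, let $\tilde M$ be obtained from $M(\lambda)$ by declaring all cells other than the sites fully active. Then $\tilde M\ge I$. Let $G=\tilde M^{-1}$, with columns $G^p=G\mathbf 1_p$, where $\mathbf 1_p$ is the $p$th unit vector.

**LEMMA 4.1.** *For the matrix $\tilde M$, the ratios in (6), taken in either direction, are at most $1/3$ on sites and lie in $[1/4,1/2]$ on the other cells. Moreover, $\gamma_{3j}\le2/7$, $1/4\le G_p^p\le1$, and*

(a) *$\ell_j(G^p)\ge1/6$ for $p\in\{3j-1,3j\}$;*

(b) *$\ell_{j+1}(G^{3j-1}+G^{3j})\ge1/144$ for $j<m$;*

(c) *$\ell_1(G^5)\ge1/96$ if $m\ge2$.*

*Proof.* On a fully active cell, $\gamma_i=1/(2+T_{i+1})\in[1/4,1/2]$ and $T_i=2-\gamma_i\ge3/2$. Also $T_N=2$. Hence $T_{3j+1}\ge3/2$, $\gamma_{3j}\le2/7$, and $T_{3j}\ge12/7>27/16$. Now (5) gives $\gamma_{3j-1}\le1/3$. The same argument works from the left. The bounds on $G^p_p$ follow from $\tilde M\ge I$ and $\tilde M_{pp}\le4$.

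For (a), $\ell_j(G^p)\ge\frac23G^p_p$. For (b), the vector $v=G^{3j-1}+G^{3j}$ has $v_{3j}=\ell_j(G^{3j})\ge1/6$ by the symmetry of $G$. Thus $v_{3j+2}\ge v_{3j}/16$, and $\ell_{j+1}(v)\ge\frac23v_{3j+2}$. Likewise, $\ell_1(G^5)\ge\frac23\cdot\frac1{16}G^5_5$. $\square$

Put $a=\|e\|$, $c_0=10^{-3}$, and $b_j=\eta_j\sqrt{\theta/\beta}$. Then $b_j\le\beta\eta_j$ and $b_j^2/\eta_j=\eta_{j+1}/\beta$. We say that $\lambda$ is in *stage $j$*, for $1\le j\le m$, if
$$b_j\le a<b_{j-1}\qquad\text{and}\qquad\ell_j(e)\ge c_0a .$$
It is in *stage $0$* if $b_0\le a\le r$ and, for one ordering $(p,p')$ of the indices $2,3$,
$$-e_p\ge c_0a,\qquad e_{p'}\ge-2e_p,\qquad e_5\ge e_p/4. \tag{14}$$
When $m=1$, all conditions and terms involving node $5$ are omitted, here and below.

**LEMMA 4.2.** *Let $\lambda$ be in stage $j$, and let $\lambda^+$ be the next iterate of either method, with error $e^+$ of norm $a^+$. Then $a^+\ge c\,\psi(\eta_j,a)$. Moreover, either $\lambda^+$ is in stage $j$, or $\eta_{j+1}\le a^+<b_j$. In the latter case $\lambda^+$ is in stage $j+1$, provided that $j<m$.*

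*Proof.* Since $a,\eta_1\le\beta\eta_0$, the inactive part of any cell other than a site has length $O(\beta)$, both for $\lambda$ and for $\lambda^*$. Hence $M(\lambda)^{-1}=G+O(\beta)$ and $\varepsilon s=O(a^2)$.

Let $R_i=R_{S_i}(\lambda,\lambda^*)$ for $i\ge1$, and let $R_0$ be the sum of the terms of the cells $[1,2]$, $[3,4]$, and $[4,5]$. The end cells contribute nothing, and every remaining cell has $|\lambda^*|_J=1$. By (9) and Lemma 3.1,
$$\hat e=(G+O(\beta))\Bigl(\sum_{i=0}^mR_i+O(a^2)\Bigr),\qquad\|R_i\|_1\le C\psi(\eta_i,a), \tag{15}$$
and all $R_i$ have nonnegative components.

The integrals defining $R_0$ extend over points within $O(\beta)$ of the nodes $2,3,5$. If $i\ge1$ and $a\le\beta\eta_i$, the integral defining $R_i$ extends over points within $O(\beta)$ of the midpoint of $S_i$. Consequently,
$$R_0=\|R_0\|_1(v+O(\beta)),\qquad R_i=\tfrac12\|R_i\|_1(\mathbf 1_{3i-1}+\mathbf 1_{3i}+O(\beta))\quad\text{if }a\le\beta\eta_i, \tag{16}$$
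where $v$ is a convex combination of $\mathbf 1_2,\mathbf 1_3,\mathbf 1_5$.

Write $\psi=\psi(\eta_j,a)$. Since $a\ge b_j$, we have $\psi\ge\eta_{j+1}/\beta$. The terms with $i>j$ in (15) therefore add up to $O(\beta\psi)$. For the same reason, $a^+\ge c\psi$ will imply $a^+\ge\eta_{j+1}$.

*Case 1: $j\ge1$.* At the midpoint of $S_j$ we have $\lambda^*=0$ and $\lambda\ge c_0a/2$. The slope of $\lambda$ on $S_j$ has modulus at most $2(\eta_j+a)$. Thus $\lambda>0>\lambda^*$ on an interval of length $x=c_0a/(4\eta_j+4a)$ to the right of the midpoint, and
$$\|R_j\|_1\ge6\eta_jx^2\ge c\psi .$$
Since $a<b_{j-1}$, we have $a^2/\eta_{j-1}\le\psi/\beta$. The terms with $i<j-1$ in (15), together with the term $O(a^2)$, are therefore $O(\beta^2a^2/\eta_{j-1})=O(\beta\psi)$. With $W=\|R_{j-1}\|_1+\|R_j\|_1$ we obtain
$$\hat e=G(R_{j-1}+R_j)+O(\beta W),\qquad c\psi\le W\le C\psi/\beta .$$
Apply Lemma 4.1(a) to $R_j$. Apply (16) and Lemma 4.1(b) to $R_{j-1}$, using (a) and (c) instead if $j=1$. For small $\beta$ this gives $\ell_j(\hat e)\ge W/300$ and $\|\hat e\|\le2W$. In particular, $\ell_j(\hat e)\ge c_0\|\hat e\|$ and $\|\hat e\|\ge c\psi$.

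As $e^+=(1-\alpha)e+\alpha\hat e$,
$$2a^+\ge\ell_j(e^+)\ge c_0\bigl((1-\alpha)a+\alpha\|\hat e\|\bigr)\ge\max\{c_0a^+,\,c\psi\}.$$
Also $a^+\le\max\{a,C\eta_j/\beta\}<b_{j-1}$ for small $\theta$. Hence $\lambda^+$ is in stage $j$ unless $a^+<b_j$.

Suppose that $a^+<b_j$. Then $\psi\le Cb_j<\eta_j$, so $\psi=a^2/\eta_j$ and $(a/\eta_j)^2\le C\sqrt{\theta/\beta}$. For small $\theta$ it follows that
$$a\le\beta\eta_j,\qquad R_{j-1}=O(\theta\psi),\qquad\|\hat e\|\le Ca^2/\eta_j\le\kappa a.$$
By Lemma 3.3, $e^+=\hat e=GR_j+O(\beta W)$. If $j<m$, then (16) and Lemma 4.1(b) give $\ell_{j+1}(e^+)\ge W/300\ge c_0a^+$, as required.

*Case 2: $j=0$.* Here $\eta_1\le\beta a$. Consider one of the cells that make up $R_0$, and let $t$ be the distance from its endpoint $i\in\{2,3,5\}$. On this cell $\lambda^*=\eta_0t+O(\beta a)$. The inactive part has length $((e_i)_-+O(\beta a))/\eta_0$ for $\lambda$, and length $O(\beta a/\eta_0)$ for $\lambda^*$. The cell therefore contributes $3(e_i)_-^2\mathbf 1_i/\eta_0+O(\beta\psi)$. By (14) and (15),
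$$\hat e=\frac{3e_p^2}{\eta_0}\,(w+O(\beta)),\qquad w=G^p+\omega G^5,\quad0\le\omega\le\tfrac1{16}. \tag{17}$$
By (14), the half of $S_1$ next to $p'$ is active. Both ratios across $S_1$ thus lie in $[1/8,1/3]$. We claim that
$$-w_{p'}\ge\tfrac1{50},\qquad w_p\ge-\tfrac52w_{p'},\qquad w_5\ge\tfrac15w_{p'} . \tag{18}$$
Lemma 4.1 gives $0\le G^5_3=G^3_5\le1/7$. If $p=3$, then $w_3\ge1/4$, $w_5\ge0$, and $-w_2/w_3\in[1/8,1/3]$, so (18) holds.

If $p=2$, put $\zeta=-G^2_3\ge1/32$. Then $G_2^2\ge3\zeta$ and $G^2_5\ge-\zeta/7$. Also $\omega G^5_3\le2\zeta/7$ and $\omega|G^5_2|\le2\zeta/21$. Hence $5\zeta/7\le-w_3\le\zeta$, $w_2\ge5\zeta/2$, and $w_5\ge-\zeta/7$, which again gives (18).

Since $\|w\|\le17/16$, relations (17) and (18) show for small $\beta$ that $c\psi\le\|\hat e\|\le C\psi$ and that $\hat e$ satisfies (14) with $p$ and $p'$ exchanged. For small $r$ we have $\|\hat e\|\le\kappa a$, so $e^+=\hat e$. Finally, (14) implies $\ell_1(e^+)\ge c_0a^+$. Thus $\lambda^+$ is in stage $0$ if $a^+\ge b_0$, and in stage $1$ otherwise. $\square$

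We can now prove the main result.

**THEOREM 4.3.** *There is an absolute constant $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$ and $0<r\le r_0$, with $r_0$ as in Theorem 3.5. Then there are $c,C>0$, depending only on $\delta,r,\rho,\sigma$, such that for both methods*
$$\exp(-C\phi_n(k))\le E(k)\le\exp(-c\,\phi_n(k))\qquad\text{for all }N\ge4,\ k\ge1 .$$
*The lower bound is attained on convex data. Furthermore, for every $N\ge4$ and $k\ge1$ there are data with $\delta_0\le d_i\le6$ for which the pure method, started at $\operatorname{sign}(d)$, satisfies $\|\lambda^k-\lambda^*\|\ge\exp(-C\phi_{n-1}(k))$.*

*Proof.* The upper bound is Theorem 3.5. For the lower bound we may decrease $r$. Use (13) with $\theta=\exp(-C_32^{k/n})$, where $C_3$ is large, and take $e^0=\frac r3(2\cdot\mathbf 1_2-\mathbf 1_3)$. This starting point is in stage $0$.

By Lemma 4.2, the iterates pass through the stages in order. In stage $j$, the quantity $z=\min\{1,a/\eta_j\}$ is initially at least $r/2$, and it satisfies $z^+\ge c_1z^2$ with an absolute $c_1\in(0,1)$. After $l$ steps it is therefore at least $(c_1r/2)^{2^l}$. Leaving the stage requires $z<\sqrt{\theta/\beta}\le\theta^{1/3}$.

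For large $C_3$, each of the $n$ stages thus contains more than $k/n$ iterates. Hence $\lambda^k$ is in a stage $j\le\min\{k,n-1\}$, and
$$\|e^k\|\ge b_j\ge\beta^2\theta^{j+1}\ge\exp(-C\phi_n(k)).$$

If $\lambda^0=\operatorname{sign}(d)$, all cells are fully active, and (9) gives $e^1=6G\int(\lambda^*)_-B\,dt$. The site $S_1$ contributes to $6\int(\lambda^*)_-B\,dt$ a nonnegative vector of $1$-norm $\frac32\eta_1$, and the other cells contribute $O(\theta\eta_1)$. By Lemma 4.1(a), $\lambda^1$ is in stage $1$ with $\|e^1\|\ge c\eta_1$. The same count applies to the remaining $n-1$ stages, with $\theta=\exp(-C_32^{k/(n-1)})$. $\square$

In terms of iteration counts, let $\Lambda>\log(1/r)$. The least $k$ with $E(k)\le\exp(-\Lambda)$ is of order $\Lambda$ if $\Lambda\le n$, and it equals
$$\lceil N/3\rceil\log_2(\Lambda/n)+O(N)\qquad\text{if }\Lambda\ge n .$$
By Lemma 3.2, the same holds when accuracy is measured by the residual. The data in (13) depend on $k$, so there is no conflict with Theorem 1.1.

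*Remark 4.4.* It is pointed out in [5] that integrals of the kind defining $F$ need not be piecewise smooth, so that the theory of [10] is unavailable. Theorem 4.3 shows that this distinction affects the rate.

Indeed, consider an equation $\Phi(x)=d$, where $\Phi$ is a continuous selection of finitely many maps $\Phi_i$ that are bi-Lipschitz and have Lipschitz derivatives on a ball. Suppose that the Newton iterates stay in this ball and that their errors $a_k$ decrease as in Lemma 3.4. If the same piece is used in steps $k$ and $l>k$, then $\Phi_i(x^{k+1})-d$ and $\Phi_i(x^{l+1})-d$ are both $O(a_k^2)$. Hence $x^{k+1}-x^{l+1}=O(a_k^2)$. When $l-k$ exceeds a constant, $a_{l+1}\le a_{k+1}/2$, and so $a_{k+1}=O(a_k^2)$. For such an equation, all but a bounded number of steps are quadratic, uniformly in $d$.

**5. Small second differences.** We finally let $\delta$ tend to zero. A familiar feature of regularization by the gradient norm (cf. [14]) is that $\varepsilon_k=\|g^k\|$ forces $\|s^k\|\le1$. The multiplier, however, can be very large.

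**PROPOSITION 5.1.** *Let $N\ge3$, let all $d_i$ be positive, and suppose that $d_2\ge1/2$ and $d_1,d_3\le\delta\le1/24$. Then the damped method needs at least $\delta^{-2}/3456-\|\lambda^0\|-1$ steps to come within distance $1$ of $\lambda^*$. If the $d_i$ are independent and uniform on $(0,1)$ and $\lambda^0$ is fixed, the expected number of steps needed for this is infinite.*

*Proof.* One of the cells at node $2$ contributes at least $1/4$ to $F_2(\lambda^*)$, and it contributes at most $\delta$ at its other endpoint. Let $b$ be the value of $\lambda^*$ there. If $b\ge0$, the first contribution is at most twice the second, which is impossible. Hence $b<0<A=\lambda_2^*$.

By (4), $Ax\ge1/12$ and $Ax^2\le\delta$. Thus $x\le12\delta\le1/2$, and
$$|b|=Ax(1-x)/x^2\ge\delta^{-2}/3456 .$$
The first claim follows because every step has length at most one. For random data, the hypotheses hold with probability $\delta^2/2$. The number of steps therefore exceeds $t$ with probability at least $c/t$ for all large $t$, and its expectation is infinite. $\square$

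We do not claim that the exponent $2$ is sharp. The experiments in [5] use $\varepsilon_k=\min\{0.01,\|g^k\|\}$, to which Proposition 5.1 does not apply. Theorems 2.2, 3.5, and 4.3 do cover that variant, since their proofs need at most the condition $0\le\varepsilon_k\le\|g^k\|$. The contraction estimate (10) uses the equal spacing of the nodes, and we leave open for which other grids (2) holds.
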